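# Entropy and Stability of Distributed Social Sampling with General Sampling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social sampling, agents learn the histogram of their opinions by exchanging single opinions drawn from their current estimates. Existing consistency theorems require the law of a message to approach the estimate of its sender. Here that law is an arbitrary Lipschitz, support-preserving function $f$ of the estimate, and the mass-conserving algorithm runs over switching doubly stochastic digraphs.

For every rule under which two agents reach agreement, we determine which changes of a large population the mean dynamics can approximate. They are exactly those that increase no entropy of $f$. We deduce that such a rule is stable, uniformly in the population size and the network, if and only if it is a perturbed best response to a strictly proper scoring rule. Under standard step-size and connectivity conditions, these rules learn every histogram of full support almost surely.

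With four or more opinions, a generic smooth strongly monotone rule fails. For large populations with a nearly uniform histogram, a state-dependent complete network prevents convergence to the histogram with probability arbitrarily close to one. Finally, best-of-three sampling belongs to the stable class, while best-of-five sampling with five or more opinions does not.

**Index Terms:** Social sampling; opinion formation; stochastic approximation; switching networks; convex entropy; converse Lyapunov theorem.

## I. Introduction

Models of opinion formation describe how local conversations produce agreement or lasting disagreement. In averaging models [3], agents reveal their whole state. This is unrealistic when the state is a distribution over many alternatives.

Sarwate and Javidi [2] therefore introduced social sampling, in which each agent reveals one opinion drawn from its estimate of the population histogram. Liu, He and Fang [1] studied its strong consistency and asymptotic normality over random balanced digraphs. They open with general questions about when consensus arises, how it depends on the network and the protocol, and what happens when it fails.

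Both papers allow the sampling distribution to be a function of the estimate, but their convergence conditions require the difference to vanish. This excludes a speaker who exaggerates popular opinions, or who recalls several opinions and reports the most frequent one, as in majority dynamics [5]. It also excludes sampling at a temperature other than one, which matters now that related dynamics model populations of language models [4].

Nonlinear consensus has been studied through passivity [6], through cyclic monotonicity for vector states on undirected graphs [7], and through passivity indices on digraphs [8]. These works give sufficient conditions. Additive Lyapunov functions were characterized for linear scalar consensus in [9] and constructed for nonlinear scalar networks with detailed balance in [10]. To our knowledge, no necessary and sufficient condition was known for nonlinear vector rules over all switching balanced digraphs.

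This paper makes three contributions.

**(i)** We characterize the rules for which, in the mean dynamics, two agents agree and consensus is stable uniformly over all populations and networks. They are the *variational* rules of Definition III.3 (Theorem V.2). For these rules the stochastic algorithm is strongly consistent, although the sampling bias need not vanish (Theorem IV.1).

**(ii)** For every rule under which two agents agree, we describe everything that a balanced network can do to a large population. The entropies of the rule are the only obstructions (Theorem V.1).

**(iii)** With at least four opinions, stability is exceptional. There are rules arbitrarily close to truthful sampling under which near consensus can turn into nearly complete polarization. For generic smooth strongly monotone rules, a network that observes the estimates can keep a large finite population from ever converging (Theorem VI.1 and Corollary VI.1).

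Several ideas are borrowed. Our entropies are related to those of the conservation law $x_t+f(x)_y=0$. Their defining equations are classically overdetermined for three or more unknowns [11], and Lemma IV.2 is the calculation behind entropy-stable difference schemes [12]. Obtaining entropy from the Hahn–Banach theorem goes back to Feinberg and Lavine [13]. Reusing a catalyst resembles the cancellation law of Lieb and Yngvason [14]. The new step is to realize the resulting abstract cone by actual networks, using a negligible fraction of the agents to repair all approximation errors.

Sections II and III give preliminaries and the model. Section IV proves consistency, Section V proves the characterization, and Section VI treats generic rules. Section VII gives examples and Section VIII concludes.

### A. Notations

Let $\Delta$ be the probability simplex in $\mathbb R^M$, with vertices $\mathbf e_m$, relative interior $\Delta^\circ$ and dimension $d=M-1\ge1$. Interiors and derivatives refer to its affine hull. The Euclidean norm is $|\cdot|$, and "smooth" means $C^\infty$.

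A *configuration* is a tuple $x=(x_1,\dots,x_N)\in\Delta^N$. Its counting measure is $[x]$, its empirical measure is $\mu_x=[x]/N$, its mean is $\bar x$, and
$$V(x)=\frac1N\sum_i|x_i-\bar x|^2 .$$
The probability measures on a set $R$ form $\mathcal P(R)$.

## II. Preliminaries

### A. Convex Analysis

We use four standard facts.

- **C1** [15, Thm. 24.8]. If a set of pairs $(p,u)$ satisfies $\sum_i\langle u_i,p_{i+1}-p_i\rangle\le0$ around every finite cycle, then some closed proper convex $\varphi$ has $u\in\partial\varphi(p)$ for all these pairs.
- **C2** [15, Thms. 10.3, 10.9]. A bounded convex function on $\Delta^\circ$ extends continuously to $\Delta$. A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence.
- **C3** [15, Thm. 25.6]. At an interior point, the subdifferential of a convex function is the convex hull of the limits of its gradients.
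- **C4** (Alexandrov; see [16, Ch. 14]). At almost every point, the gradient of a convex function has a first-order expansion with a symmetric matrix.

### B. Transport Norm

For a signed measure $\sigma$ of total mass zero on a compact set $R\subset\Delta$, let $\|\sigma\|$ be the supremum of $\int g\,d\sigma$ over 1-Lipschitz $g$. The continuous linear functionals for this norm are integrals of Lipschitz functions. The norm metrizes weak convergence on $\mathcal P(R)$. For configurations of equal size, $\|[x]-[y]\|$ is the least total length of a matching between them [16].

## III. Problem Setup

### A. Algorithm Formulation

Agent $i$ holds an opinion $X_i\in\{1,\dots,M\}$ and starts from the estimate $Q_{i,0}=\mathbf e_{X_i}$. The target is $\Pi=\frac1N\sum_i\mathbf e_{X_i}$.

**Definition III.1.** A *rule* is a Lipschitz map $f:\Delta\to\Delta$ such that $f_m(x)=0$ if and only if $x(m)=0$.

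At time $k$, agent $i$ draws a message $Y_{i,k}\in\{\mathbf e_1,\dots,\mathbf e_M\}$ with law $P_{i,k}$ and updates
$$Q_{i,k+1}=Q_{i,k}+\delta_k\Big(\sum_jw_{ij}^kY_{j,k}-Y_{i,k}\Big).\tag{1}$$
Here $W_k=[w^k_{ij}]$ is doubly stochastic and $0<\delta_k\le1/M$. This is the version of the algorithm for which [1] obtains strong consistency. It keeps the mean estimate equal to $\Pi$.

The law $P_{i,k}$ is $f(Q_{i,k})$ with a boundary correction similar to the censoring in [2]. The probability of each opinion $m$ with $Q_{i,k}(m)<\delta_k$ is moved to a largest coordinate of $Q_{i,k}$. The estimates then stay in $\Delta$. If $L$ is the Lipschitz constant of $f$, then $f_m(x)\le Lx(m)$, so
$$|P_{i,k}-f(Q_{i,k})|\le2ML\delta_k .\tag{2}$$

Given the past $\mathcal F_k$, the matrix $W_k$ and the $N$ messages are independent. The law of $W_k$ may depend on the past. Write $\bar W_k=E[W_k\mid\mathcal F_k]$.

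### B. Mean Dynamics

A *schedule* is a measurable doubly stochastic matrix function $W(t)$. The mean dynamics of (1) is
$$\dot x_i=\sum_jw_{ij}(t)\big(f(x_j)-f(x_i)\big).\tag{3}$$
It preserves $\Delta$ and $\bar x$. Positive coordinates stay positive, since $\dot x_i(m)\ge-Lx_i(m)$. On bounded time intervals, solutions depend continuously on the initial state and on the schedule in the weak* topology.

Write $x\to y$ if some schedule takes $x$ to $y$ in finite time. Schedules can be concatenated and run on disjoint groups. An agent with $w_{ii}=1$ is idle.

**Definition III.2.** A rule is *pairwise consistent* if, for $N=2$ and $w_{12}=w_{21}=1$, every solution starting in $(\Delta^\circ)^2$ converges to consensus. It is *uniformly stable* if for every $\varepsilon>0$ there is $\gamma>0$ such that, for all $N$,
$$x\to y\ \text{ and }\ V(x)\le\gamma\quad\Longrightarrow\quad V(y)\le\varepsilon .$$

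**Remark III.1.** A pairwise consistent rule is injective on $\Delta^\circ$. It also lets us *average* any group whose mean lies in $\Delta^\circ$, that is, bring all its members arbitrarily close to their mean. A short run on the complete graph makes all states interior. Repeated pairwise averaging then converges to the mean, and (3) approximates each such step.

**Definition III.3.** A rule is *variational* if it is injective on $\Delta^\circ$ and there are a continuous strictly convex $\eta:\Delta\to\mathbb R$ and a proper $\varphi:\Delta\to\mathbb R\cup\{+\infty\}$ such that
$$\{f(x)\}=\operatorname*{argmax}_{p\in\Delta}\ \big(\langle u,p\rangle-\varphi(p)\big)\qquad\text{for all }x\in\Delta^\circ,\ u\in\partial\eta(x).\tag{4}$$

Up to an additive constant, $u$ is the score vector of the strictly proper scoring rule generated by $\eta$ [17]. Thus (4) is a perturbed best response [18] to these scores.

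We ask *i)* which rules learn $\Pi$ and retain what they have learned, and *ii)* what a network can do under the other rules.

## IV. Consensus and Consistency

The stochastic results use the following assumptions.

- **A1.** $\sum_k\delta_k=\infty$, $\sum_k\delta_k^2<\infty$ and $\delta_{k+1}/\delta_k\to1$.
- **A2.** There are $T\ge1$ and $\tau>0$ such that, almost surely, for every $k$ and every nonempty proper set $S$ of agents,
$$\sum_{s=k}^{k+T-1}\ \sum_{i\in S,\,j\notin S}\bar w_{ij}^s\ge\tau .$$

The joint connectivity condition of [1] implies A2. Put $t_k=\sum_{s<k}\delta_s$. Let $x^k(t)$ solve (3) from $x^k(t_k)=Q_k$, with the schedule equal to $\bar W_s$ on $[t_s,t_{s+1})$. The first lemma is the usual tracking estimate of stochastic approximation [19].

**Lemma IV.1.** For $D,\varepsilon>0$ there is $C=C(f,N,D,\varepsilon)$ with the following property. For every network and every $k_0$, with probability at least $1-C\sum_{k\ge k_0}\delta_k^2$,
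$$|Q_l-x^k(t_l)|\le\varepsilon\qquad\text{whenever }k\ge k_0\text{ and }t_k\le t_l\le t_k+D .$$

*Proof.* See Appendix A. ∎

**Lemma IV.2.** Let $f$ be variational and put $U(x)=\sum_i\eta(x_i)$. Then $U$ is nonincreasing along (3). Along an interior solution, $\dot U<0$ at almost every time at which some pair has $w_{ij}>0$ and $x_i\ne x_j$.

*Proof.* Along an interior solution, $\eta(x_i(t))$ is locally Lipschitz. For $u_i\in\partial\eta(x_i(t))$, the function $s\mapsto\eta(x_i(s))-\langle u_i,x_i(s)\rangle$ is minimal at $s=t$. Hence, with $p_i=f(x_i)$, for almost every $t$,
$$\dot U=\sum_{i,j}w_{ij}\langle u_i,p_j-p_i\rangle\le\sum_{i,j}w_{ij}\big(\varphi(p_j)-\varphi(p_i)\big)=0 .$$
The inequality is (4), and the last equality is double stochasticity. Uniqueness of the maximizer and injectivity give strictness. Monotonicity extends to boundary solutions by continuity. ∎

**Theorem IV.1 (Strong consistency).** Let $f$ be variational, let $\Pi\in\Delta^\circ$, and let A1 and A2 hold. Then $Q_{i,k}\to\Pi$ almost surely for every $i$.

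*Proof.* Fix a sample path on which the tracking error of Lemma IV.1 tends to zero for $D=2$. Let $U^*=\limsup U(Q_k)$, attained along $k_n$. Choose $l_n$ with $t_{k_n}-t_{l_n}\to1$.

Along a subsequence, the shifted schedules converge weak*, and $x^{l_n}(t_{l_n}+\cdot)$ converges uniformly on $[0,1]$ to a solution $x$ of (3). This solution has mean $\Pi$ and satisfies
$$U(x(t))\le U^*=U(x(1)).\tag{5}$$
By A1 and A2, the limiting schedule gives every cut a weight of at least $\tau/T$ at almost every time.

We claim that $x(t)$ is interior for $t>0$. Fix $m$. The set of agents whose $m$-th coordinate vanishes can only shrink, and it is never the whole population because $\Pi(m)>0$. If it were nonempty at a positive time, it would equal a fixed nonempty set $S$ on some interval. Almost everywhere on that interval,
$$0=\sum_{i\in S}\dot x_i(m)=\sum_{i\in S,\,j\notin S}w_{ij}f_m(x_j)>0,$$
a contradiction.

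By (5) and Lemma IV.2, $U(x(t))$ is constant. Strict dissipation and connectivity force $x_i(t)=\Pi$ for all $i$, so $U^*=N\eta(\Pi)$. On the compact set of configurations with mean $\Pi$, this is the minimum of $U$, and it is attained only at consensus. ∎

The same argument, applied directly to a two-agent solution, shows that variational rules are pairwise consistent.

**Remark IV.1 (Implementing a schedule).** Under A1, algorithm (1) can follow any schedule of finite duration, with arbitrarily small error and failure probability.

First mix the schedule with a small multiple of $\mathbf 1\mathbf 1^T/N$. Start it at a late step $k_0$, and let $W_k$ be its average over the $k$-th step. As $k_0\to\infty$ these averages converge weak* to the schedule, and Lemma IV.1 applies. Before $k_0$, use a positive matrix so close to $I$ that the estimates hardly move. After the schedule ends, use $\mathbf 1\mathbf 1^T/N$. All weights then have a positive lower bound, so A2 holds with $T=1$.

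## V. Entropies and Uniform Stability

**Definition V.1.** An *entropy* of $f$ is a continuous $\eta:\Delta\to\mathbb R$ such that $x\to y$ implies $\sum_i\eta(y_i)\le\sum_i\eta(x_i)$, for every $N$. A pair $(\mu,\nu)\in\mathcal P(\Delta)^2$ is *realizable* if it is a limit of pairs $(\mu_x,\mu_y)$ with $x\to y$.

Under pairwise consistency every entropy is midpoint convex, hence convex.

We first show that a few agents can steer many others. Let $R\subset\Delta^\circ$ be compact and convex. Choose $z_1,\dots,z_M\in\Delta$ such that
$$f(R)\subset\operatorname{int}\operatorname{conv}\{f(z_1),\dots,f(z_M)\}.\tag{6}$$
The choice $z_m=\mathbf e_m$ always works.

**Lemma V.1.** There are $r,\ell>0$ with the following property. Call $M$ agents a *kit* if they lie at distance less than $r$ from $z_1,\dots,z_M$ respectively. One kit can move other agents exactly along any prescribed segments in $R$ of total length at most $\ell$.

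*Proof.* By (6), there are $r,c>0$ such that $f(x)+cv$ lies in the interior of the simplex with vertices $f(z_m')$ whenever $x\in R$, $|v|=1$ and $|z_m'-z_m|\le2r$. Let $w_m$ be its barycentric coordinates. They are Lipschitz functions of $(x,z')$.

Link the agent at $x$ to the $m$-th kit member with symmetric weight $w_m$, and fill in the diagonal. Then $\dot x=cv$. Kit members move at speed less than 2, so this can continue for a total time $r/2$. Take $\ell=cr/2$. ∎

Let $\mathcal C(R)$ be the norm closure of the set of measures $q([v]-[u])$, where $q>0$ is rational, $u\to v$, and both configurations have entries in $R$. Running copies side by side shows that $\mathcal C(R)$ is a convex cone.

**Lemma V.2.** Let $\mu,\nu\in\mathcal P(R)$ with $\nu-\mu\in\mathcal C(R)$. Let $x^N\in R^N$ satisfy $\mu_{x^N}\to\mu$. With the help of $o(N)$ kits, $x^N$ can be taken to configurations $y^N$ with $\mu_{y^N}\to\nu$.

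*Proof.* Fix $\varepsilon>0$. Choose $a,b\in R^n$ whose empirical measures are within $\varepsilon$ of $\mu,\nu$. Approximate $\nu-\mu$ within $\varepsilon$ by a generator of the cone. After replication to clear denominators, we have $u\to v$ with
$$\big\|[b]+[u]-[a]-[v]\big\|\le3\varepsilon n.\tag{7}$$

Use kits to rearrange $x^N$ into one copy of $u$, as many copies of $a$ as fit, and fewer than $n$ leftover agents. The total length moved is at most $(\varepsilon+o(1))N$.

Now take one copy of $a$ and run $u\to v$. By (7), kits can move $(a,v)$ to $(b,u)$, up to relabeling, with total length at most $3\varepsilon n$. One copy of $a$ has become $b$, and the catalyst $u$ is restored. Repeat this for every copy of $a$.

The final empirical measure is within $\varepsilon+o(1)$ of $\nu$, and at most $(4\varepsilon+o(1))N/\ell$ kits were used. Let $\varepsilon$ tend to zero slowly with $N$. ∎

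**Theorem V.1 (Realizable evolutions).** Let $f$ be pairwise consistent. A pair $(\mu,\nu)$ is realizable if and only if
$$\int\eta\,d\nu\le\int\eta\,d\mu\qquad\text{for every entropy }\eta .$$

*Proof.* Necessity follows from continuity. Suppose that $(\mu,\nu)$ is not realizable. We construct an entropy that violates the inequality.

Let $o$ be the barycenter of $\Delta$. Put $h_s(x)=(1-s)x+so$ and $R_s=h_s(\Delta)$. Write $\mu_s,\nu_s$ for the images of $\mu,\nu$ under $h_s$. Realizable pairs form a closed set. Hence there is $\theta\in(0,1)$ such that none of the pairs
$$\big((1-\theta)\mu_s+\theta\alpha,\ (1-\theta)\nu_\theta+\theta\beta\big),\qquad0<s\le\theta,\quad\alpha,\beta\in\mathcal P(R_s),$$
is realizable.

For fixed $s$, the differences (second measure minus first) form a compact convex set. By Lemma V.2, with kits placed at the vertices, this set is disjoint from $\mathcal C(R_s)$. The Hahn–Banach theorem gives a Lipschitz function $\eta_s$ on $R_s$ whose integral is nonpositive on the cone and positive on all these differences.

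The function $\eta_s$ is not constant, so we normalize it to have minimum 0 and maximum 1. Put $\alpha$ at a maximizer and $\beta$ at a minimizer. This gives
$$\int\eta_s\,d\nu_\theta-\int\eta_s\,d\mu_s>\frac\theta{1-\theta}.\tag{8}$$

Pairwise consistency makes $\eta_s$ midpoint convex in the interior of $R_s$, hence convex on $R_s$. For $t>s$ we have $h_t=h_{t'}\circ h_s$ with $t'\le t$. Convexity and $0\le\eta_s\le1$ therefore give
$$\int\eta_s\,d\mu_t\le\int\eta_s\,d\mu_s+t.\tag{9}$$

By C2 and a diagonal argument, $\eta_s$ converges locally uniformly on $\Delta^\circ$ along some sequence $s\to0$. The limit extends to a continuous convex function $\eta:\Delta\to[0,1]$.

The endpoints of any interior solution lie in $R_s$ for small $s$. Thus $\eta$ satisfies the entropy inequality for interior solutions, and by continuity for all solutions.

Combine (8) and (9), let $s\to0$, and then let $t\to0$. Since also $\int\eta\,d\nu_\theta\le\int\eta\,d\nu+\theta$, we obtain
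$$\int\eta\,d\nu-\int\eta\,d\mu\ge\frac\theta{1-\theta}-\theta>0.\qquad∎$$

For truthful sampling, $f(x)=x$, every continuous convex function is an entropy. The theorem then recovers the classical convex order.

**Lemma V.3.** Let $\eta$ be locally Lipschitz on an open set $O\subset\Delta^\circ$. Suppose that $\sum_i\eta(x_i(t))$ is nonincreasing along solutions that stay in $O$. Then some closed proper convex $\varphi$ satisfies $\nabla\eta(z)\in\partial\varphi(f(z))$ wherever $\eta$ is differentiable.

*Proof.* Place agents at points of differentiability $z_1,\dots,z_n$ on a directed cycle. Differentiating at time zero gives
$$\sum_i\langle\nabla\eta(z_i),f(z_{i+1})-f(z_i)\rangle\le0 .$$
Apply C1. ∎

**Theorem V.2 (Characterization).** For any rule $f$, the following are equivalent.

- (a) $f$ is pairwise consistent and uniformly stable.
- (b) $f$ is pairwise consistent and has a strictly convex entropy.
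- (c) $f$ is variational.

*Proof.* (a)⇒(b). Let $x\ne y$ in $\Delta$. By uniform stability, passing from the point mass at $(x+y)/2$ to the uniform measure on $\{x,y\}$ is not realizable. Theorem V.1 gives an entropy with
$$\eta(x)+\eta(y)>2\eta\big((x+y)/2\big).$$
This inequality persists near $(x,y)$, so countably many entropies $\eta_n$ cover all distinct pairs. Normalize them so that $|\eta_n|\le1$. All are convex, so $\sum_n2^{-n}\eta_n$ is a strictly convex entropy.

(b)⇒(a). The Jensen gap $\int\eta\,d\mu-\eta(\int x\,d\mu)$ does not increase along (3). This gap and the variance are continuous on the compact set $\mathcal P(\Delta)$, and both vanish exactly at point masses. Hence each is uniformly small when the other is.

(c)⇒(b). This was shown in Section IV.

(b)⇒(c). Injectivity follows from Remark III.1. Take $\varphi$ from Lemma V.3. By C3 and the closedness of the graph of $\partial\varphi$, we have $\partial\eta(x)\subset\partial\varphi(f(x))$ on $\Delta^\circ$. So $f(x)$ is a maximizer in (4).

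To prove uniqueness, let $p$ be another maximizer and put $v=p-f(x)$. Let $x_s$ maximize $\langle u+sv,\cdot\rangle-\eta$ on $\Delta$. Strict convexity gives $x_s\to x$ as $s\downarrow0$. For small $s$, therefore, $u+sv\in\partial\varphi(f(x_s))$. Monotonicity of $\partial\varphi$ gives $\langle v,f(x_s)-p\rangle\ge0$. In the limit, $-|v|^2\ge0$. ∎

Realizable evolutions also occur in the stochastic algorithm, from its prescribed initial state.

**Corollary V.1 (Unlearning).** Let $f$ be pairwise consistent, let A1 hold, and let $(\mu,\nu)$ be realizable. For every $\varepsilon>0$ there are a population with initial opinions, a deterministic network satisfying A2, and times $k_1\le k_2$ such that
$$\mathbb P\big(\|\mu_{Q_{k_1}}-\mu\|\le\varepsilon,\ \|\mu_{Q_{k_2}}-\nu\|\le\varepsilon\big)\ge1-\varepsilon .$$
If $f$ is not variational, one can take $\mu$ to be a point mass and $\nu$ to have positive variance.

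*Proof.* Choose $x\to y$ approximating the pair. By continuity, we may take the $x_i$ interior and rational, with common denominator $J$. Replace agent $i$ by $J$ agents whose opinions have histogram $x_i$. Average each group, and then run $J$ copies of the schedule from $x$ to $y$. Apply Remark IV.1. The last assertion follows from Theorem V.2 and compactness. ∎

## VI. Nonconvergence for Generic Rules

We now identify the affine hull of $\Delta$ with $\mathbb R^d$. Where $f$ is smooth, put
$$A=Df,\qquad B=D^2f,\qquad Z(u,v)=B(Au,v)-B(u,Av).$$
Thus $Z$ is the Nijenhuis tensor of $A$.

**Lemma VI.1.** Let $f$ be smooth on $O$ and let $\eta$ be as in Lemma V.3. Its distributional Hessian $H$ satisfies, for all vectors $u,v,w$,
$$H(Au,v)=H(u,Av),\tag{10}$$
$$H(u,Z(v,w))+H(v,Z(w,u))+H(w,Z(u,v))=0.\tag{11}$$

*Proof.* Put $q=\varphi\circ f$ at the points where $\eta$ is differentiable. For two such points,
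$$\langle\nabla\eta(z),f(z')-f(z)\rangle\le q(z')-q(z)\le\langle\nabla\eta(z'),f(z')-f(z)\rangle .$$
So $q$ has a locally Lipschitz extension, with $\nabla q=A^T\nabla\eta$ almost everywhere. The symmetry of $D^2q$ is (10).

Differentiating (10) and writing $H'=D^3\eta$ gives
$$H'(Au,v,w)-H'(u,Av,w)=H(u,B(v,w))-H(v,B(u,w)).$$
Replace $w$ by $Aw$ and sum over the cyclic permutations of $u,v,w$. The left side cancels, which leaves (11). ∎

Differentiate (10) and (11) formally zero, one and two times. At each point this gives a homogeneous linear system for symmetric tensors $(H,H',H'')$ of orders 2, 3 and 4. Its coefficients are polynomials in the 4-jet of $f$.

**Definition VI.1.** The rule is *rigid at $x$* if it is smooth near $x$ and this system has only the zero solution at $x$.

Rigidity is an open condition. Where it holds, the system has a smooth left inverse. Hence every $\eta$ as in Lemma V.3 is locally affine there.

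**Lemma VI.2.** If $M\ge4$, the nonrigid 4-jets form a proper algebraic subset of all 4-jets.

*Proof.* See Appendix B. ∎

The constructions of Section V use up kits. The next lemma lets the population make new ones.

**Lemma VI.3.** Let $f$ be pairwise consistent and rigid throughout an open ball $O\subset\Delta^\circ$. Let $S\subset O$ consist of $M$ affinely independent points. Every point of $O$ is a limit of states that occur in configurations reachable from configurations with entries in $S$.

*Proof.* See Appendix C. ∎

**Theorem VI.1 (Nonconvergence).** Let $f$ be pairwise consistent and rigid at $x_0\in\Delta^\circ$. There are $\rho>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $|\Pi-x_0|\le\rho$, A1 holds and $\varepsilon>0$. Then there is a network, depending on past estimates and with all weights bounded away from zero, such that
$$\mathbb P\Big(\min_i|Q_{i,k}-\Pi|\ge\rho\ \text{ for infinitely many }k\Big)\ge1-\varepsilon .$$

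*Proof.* *Step 1: a region without obstructions.* Take a ball $O$ of rigid points around $x_0$. The set $f(O)$ is open by invariance of domain. So we can choose $z_1,\dots,z_M\in O$ and a closed ball $R\subset O$ around $x_0$ that satisfy (6).

Any Lipschitz function whose integral is nonpositive on $\mathcal C(R)$ is affine, by rigidity. The Hahn–Banach theorem then gives
$$\nu-\mu\in\mathcal C(R)\qquad\text{for all }\mu,\nu\in\mathcal P(R)\text{ with equal means}.\tag{12}$$

Choose affinely independent points $S=\{s_1,\dots,s_M\}\subset\operatorname{int}R$ with barycenter $x_0$. Take $\rho$ so small that:

- the closed $\rho$-balls around the $s_m$ are disjoint, lie in $R$, and are at distance at least $2\rho$ from $x_0$;
- any choice of one point from each ball is affinely independent;
- the closed $\rho$-ball around $x_0$ lies in $\operatorname{conv}S$;
- every probability measure on the $M$ balls with mean within $\rho$ of $x_0$ gives each of them mass at least $1/(2M)$.

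Let $\mathcal G_N$ be the compact set of configurations with mean within $\rho$ of $x_0$ and with every agent within $\rho$ of $S$.

*Step 2: regeneration.* We claim that, for large $N$, every configuration in $\mathcal G_N$ can be taken to one in which all agents are at distance less than $\rho/2$ from $S$.

Otherwise there are counterexamples $x^N$ with $N\to\infty$ and $\mu_{x^N}\to\mu$. Let $\nu$ be the measure on $S$ with the same mean as $\mu$. Put $q=\lceil8/\rho\rceil$ and $\kappa=1/(8Mq)$. Split the population into parts of asymptotic proportions $\kappa$ and $1-\kappa$, each with empirical measure tending to $\mu$.

The support of $\mu$ contains $M$ affinely independent points. By Lemma VI.3, some fixed finite configuration $g$ with entries among these points can produce a kit. So can every configuration near $g$. For some $c>0$, the smaller part contains $cN$ disjoint groups near $g$, and so it produces $cN$ kits.

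By (12) and Lemma V.2, these kits suffice to take the larger part to an empirical measure tending to $\nu$. At most $(\kappa+o(1))N$ agents are now farther than $\rho/4$ from $S$. This count includes all agents used to make kits. At least $N/(4M)$ agents are within $\rho/4$ of $s_1$.

Group each distant agent with $q$ agents near $s_1$, using disjoint groups. Each group has mean within $\rho/4+\sqrt2/q<\rho/2$ of $s_1$. Averaging the groups gives a contradiction and proves the claim.

The claim also holds for the initial configuration. Write $\Pi=\sum_mb_ms_m$, where $b_m\ge1/(2M)$. Give group $m$ a number $Nb_ms_m(a)+O(1)$ of the holders of each opinion $a$, and average each group.

*Step 3: the stochastic algorithm.* Fix a large $N$. By continuity and compactness, finitely many schedules suffice to take every point of a neighborhood of $\mathcal G_N\cup\{Q_0\}$ to within $2\rho/3$ of $S$. Pad them with idle time to a common duration. Mix each with a small multiple of $\mathbf 1\mathbf 1^T/N$, so that the bound becomes $3\rho/4$.

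Implement these schedules one after another as in Remark IV.1, starting at a late step $k_0$ and selecting each according to the current configuration. Lemma IV.1 controls all the runs at once. If $k_0$ is large, then with probability at least $1-\varepsilon$ every run ends in $\mathcal G_N$. There, every estimate is at distance at least $\rho$ from $\Pi$. If a run fails, use $\mathbf 1\mathbf 1^T/N$ from then on. ∎

Call a smooth rule *strongly monotone* if $\langle x-y,f(x)-f(y)\rangle\ge c|x-y|^2$ on $\Delta$ for some $c>0$. This includes all smooth rules that are $C^1$-close to truthful sampling. Such rules are pairwise consistent, and $V$ is nonincreasing under every symmetric schedule. The instability below is therefore caused by directed links.

**Corollary VI.1 (Generic rules).** Let $M\ge4$.

1. Theorem VI.1 applies, with $x_0$ the uniform distribution, to a $C^\infty$-open and dense subset of the smooth strongly monotone rules.
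2. Let $f(x)=x+x(1)\cdots x(M)\,h(x)$, where $h$ is a polynomial map of degree at most four whose components sum to zero. For almost every sufficiently small $h$, every pair of measures with equal means is realizable. In particular, this holds for consensus at $\Pi$ followed by the fully polarized measure that gives mass $\Pi(m)$ to $\mathbf e_m$.

*Proof.* For the first part, perturb $f$ near $x_0$ and use Lemma VI.2.

For the second, the map from $h$ to the 4-jet of $f$ at any interior point is an affine bijection. So for almost every $h$, the rule is rigid outside a proper algebraic set. The complement of that set in $\Delta^\circ$ has finitely many components. An entropy is convex and is affine on each component, so it is a maximum of finitely many affine functions.

Suppose that it is not affine. Near some interior point $x$, its Hessian is then a positive multiple of $n\otimes n$ times surface measure on a hyperplane with unit normal $n$. By (10), $A^Tn$ is parallel to $n$ there, so $\langle n,f\rangle$ is constant along the hyperplane.

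For fixed $(x,n)$, the vanishing of the tangential derivatives of orders one to four imposes $\binom{d+3}4-1$ independent affine conditions on $h$. This exceeds the dimension $2d-1$ of the pairs $(x,n)$, so such $h$ form a null set. For almost every $h$, therefore, all entropies are affine, and Theorem V.1 applies. ∎

## VII. Examples

**Weighted and sharpened sampling.** Let $f_m(x)\propto g_m(x(m))$. Assume that each $g_m$ is Lipschitz and strictly increasing, with $g_m(0)=0$ and $\log g_m$ integrable. Then (4) holds with
$$\eta(x)=\sum_m\int_0^{x(m)}\log g_m(s)\,ds,\qquad\varphi(p)=\sum_mp(m)\log p(m).$$
The rule is injective, since $f(x)=f(y)$ forces $x\le y$ or $y\le x$ coordinatewise. Thus $f_m(x)\propto c_mx(m)^\beta$ is variational for all $c_m>0$ and $\beta\ge1$.

**Best-of-$h$ sampling.** The agent draws $h$ independent opinions from its estimate and reports a most frequent one, breaking ties uniformly.

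**Theorem VII.1.** Best-of-three is variational for every $M$. Best-of-five is not variational for $M\ge5$.

*Proof.* For $h=3$ we have $f_m(x)=x(m)\big(1+x(m)-|x|^2\big)$. Given $u\in\mathbb R^M$, let $x\in\Delta^\circ$ satisfy $x(m)\propto e^{u_m}$, and put
$$\Psi(u)=\log\sum_me^{u_m}+\tfrac12|x|^2 .$$
Then $\nabla\Psi(u)=f(x)$. For $v\ne0$ with $\langle x,v\rangle=0$,
$$D^2\Psi(v,v)=\sum_mx(m)v_m^2\big(1+2x(m)-|x|^2\big)>0 .$$
So $\Psi$ is convex, and strictly so except along constant vectors. Hence $f$ is injective on $\Delta^\circ$. Moreover, (4) holds with $\eta(x)=\sum_mx(m)\log x(m)$ and with $\varphi$ the convex conjugate of $\Psi$.

The case $h=5$ is proved in Appendix D. ∎

## VIII. Conclusions

For mass-conserving social sampling, the requirement that messages become truthful can be replaced by an exact structural condition. Variational rules learn the histogram, and they are the only pairwise consistent rules whose mean dynamics is uniformly stable. For all pairwise consistent rules, the entropies determine what a balanced network can do to a large population.

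The networks of Corollary V.1 are fixed in advance and cause a temporary loss of consensus. The permanent failure in Theorem VI.1 uses a network that observes the estimates. We have not determined whether a network fixed in advance can cause permanent failure for every rigid rule.

## Appendix A. Proof of Lemma IV.1

Let matrices act on the agent index. The variables $\zeta_s=(W_s-I)Y_s-(\bar W_s-I)P_s$ are bounded martingale differences. By (2),
$$Q_{s+1}=Q_s+\delta_s(\bar W_s-I)f(Q_s)+\delta_s\zeta_s+O(\delta_s^2).$$
The values $x^k(t_s)$ satisfy the same recursion without $\zeta_s$. Gronwall's inequality bounds every difference in the lemma by
$$C'\Big(\sup_{l\ge k_0}\Big|\sum_{s=k_0}^l\delta_s\zeta_s\Big|+\sum_{s\ge k_0}\delta_s^2\Big),$$
where $C'$ depends only on $f$, $N$ and $D$. Doob's maximal inequality completes the proof. ∎

## Appendix B. Proof of Lemma VI.2

Nonrigidity means that all maximal minors of the system vanish. It therefore suffices to exhibit one rigid jet. At the origin of $\mathbb R^d$, $d\ge3$, take
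$$f^k(x)=kx_k+\sum_{a<b}\big(x_ax_b+t\,x_a^2x_b^2\big),\qquad k=1,\dots,d .$$
Here $A=\operatorname{diag}(1,\dots,d)$ and $Z(e_j,e_l)=(j-l)\mathbf 1$. The parameter $t$ enters only through $D^4f$.

Let $(H,H',H'')$ solve the system and put $\beta_i=H_{ii}$. Call an entry *mixed* if its indices are not all equal. Call a quantity *tame* if it is given by a linear form in $\beta$ whose coefficients do not depend on $t$. Below, $i,j,l$ are distinct.

1. Equation (10) shows that $H$ is diagonal.
2. Applying $\partial_a$ to (10) at $(e_i,e_j)$ expresses $(i-j)H'_{ija}$ through $H$. So the mixed entries of $H'$ are tame.
3. Applying $\partial_i$ to (11) at $(e_i,e_j,e_l)$ expresses $(j-l)H'_{iii}$ through $H$ and mixed entries of $H'$. So all of $H'$ is tame.
4. Applying $\partial_a\partial_b$ to (10) shows that the mixed entries of $H''$ are tame.
5. Apply $\partial_j\partial_l$ to (11) at $(e_i,e_j,e_l)$. Only mixed entries of $H''$ occur. The only term containing $t$ comes from $D^4f(e_j,e_l,e_j,e_l)=4t\mathbf 1$, and it equals $4t(j-l)\beta_i$.

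Thus $t\beta=K\beta$ for a matrix $K$ independent of $t$. For large $t$ this forces $\beta=0$, so all tame quantities vanish. Finally, applying $\partial_i^2$ to (11) gives $(j-l)H''_{iiii}=0$. ∎

## Appendix C. Proof of Lemma VI.3

Let $K$ be the closure of the set of states in question. Approximations to finitely many points of $K$ can be produced in disjoint groups. By continuity, every solution that starts with all agents in $K$ stays in $K$. Pairwise consistency makes $K$ convex, and $K\supset\operatorname{conv}S$.

Suppose that $O\not\subset K$. Then $\partial K$ meets $O$. At $x\in\partial K\cap O$ with outer normal $n$, invariance for two agents gives
$$\langle n,f(y)-f(x)\rangle\le0\qquad\text{for all }y\in K .$$
Hence $A^Tn$ lies in the normal cone at $x$. Wherever the normal direction is unique,
$$A^Tn=\lambda n.\tag{13}$$
This is the classical eigenvector condition for invariant regions [20]. It shows that $A$ preserves the tangent hyperplane $n^\perp$.

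Write $\partial K$ locally as the graph of a convex function $g$, with $n=(\nabla g,-1)$. Choose a point given by C4. Differentiating (13) there gives, for tangent $u,v$,
$$b(u,v):=\langle n,B(u,v)\rangle=G\big(u,(\lambda-A)v\big),$$
where $G$ is the symmetric form induced by $D^2g$.

Both $b$ and $G$ are symmetric, so $G(Au,v)=G(u,Av)$. It follows that $b(Au,v)=b(u,Av)$. In other words, $\langle n,Z(u,v)\rangle=0$ on $n^\perp$.

Thus $n\otimes n$ satisfies (10) and (11) at this point. For (11), note that its left side is alternating, so it suffices to test triples containing two tangent vectors. Consequently $(0,0,n^{\otimes4})$ is a nonzero solution of the differentiated system. This contradicts rigidity. ∎

## Appendix D. Proof of Theorem VII.1 for Best-of-Five

We show that every convex entropy is affine on an open set near a vertex. Use the first $d\ge4$ coordinates $y$, and put $s=\sum_my_m$.

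To third order in $y$, opinion $m$ wins either with three copies or through a 2–2–1 tie with opinion $M$. Hence
$$f_m(y)=10y_m^3+15y_m^2(s-y_m)+O(|y|^4)=5g_m(y)+O(|y|^4),$$
where $g_m(y)=3sy_m^2-y_m^3$.

*The cubic map.* We solve (10)–(11) for $g$ at a point with distinct positive coordinates. Identify vectors with 1-forms and multiply them componentwise. Put
$$z_m=y_m-s<0,\qquad\sigma=\sum_mdy_m,\qquad\psi_m=z_m^2+s^2-|y|^2 .$$
Direct differentiation gives
$$dg_m=3(s^2-z_m^2)\,dy_m+3y_m^2\,\sigma,\qquad Z_m=-18\big(y_m\psi+s(z_m^2-s^2)\sigma\big)\wedge dy_m .$$
Let $\omega[\chi]=\sum_{a,m}H_{am}\chi_m\,dy_a\wedge dy_m$. This vanishes for constant $\chi$. Equations (10) and (11) become
$$\omega[z^2]=(Hy^2)\wedge\sigma,\qquad\psi\wedge\omega[z]+s\,\sigma\wedge\omega[z^2]=0 .$$
They imply $\sigma\wedge\omega[z^2]=0$ and $\omega[z]=\psi\wedge\alpha$ for some 1-form $\alpha$. Comparing components gives
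$$\omega[z^2]=z\psi\wedge\alpha+\psi\wedge z\alpha .$$

The forms $\sigma,\psi,z\psi$ are independent, because the $z_m$ take at least four distinct values. Wedging $\sigma\wedge\omega[z^2]=0$ with $\psi$ puts $\alpha$ in their span. We may take $\alpha=b\,z\psi+c\,\sigma$. The same equation then gives
$$b\,z^2\psi+cz\in\operatorname{span}(\sigma,\psi).$$
So a polynomial of degree at most four, with leading coefficient $b$, no cubic term and linear coefficient $c$, has at least four distinct negative roots. If $b\ne0$, its roots would sum to zero. Hence $b=0$, and then $c=0$.

Therefore $\omega[z]=0$ and $H$ is diagonal. The first equation now says that $H$ is a multiple of $\operatorname{diag}(y_m^{-2})$. Conversely, this matrix solves both equations.

*The full rule.* The map $f(ry)/(5r^3)$ is polynomial in $(r,y)$ and equals $g$ at $r=0$. Fix a unit vector $y^0$ with distinct positive coordinates. Select a maximal independent subsystem of (10)–(11) at $(0,y^0)$. Near that point, the subsystem has a one-dimensional kernel that depends smoothly on $(r,y)$.

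Let $\eta$ be a convex entropy. On a small truncated cone $x=ry$, with $|y|=1$ and $y$ near $y^0$, Lemma VI.1 gives $D^2\eta=hG$. Here $h$ is a scalar distribution and $G$ is smooth, with
$$G=\operatorname{diag}(x_m^{-2})+E,\qquad E=O(r^{-1}),\qquad DE=O(r^{-2}).$$

For $a\ne c$, the symmetry of third derivatives gives $\partial_c(hG_{aa})=\partial_a(hG_{ac})$. For small $r$ these equations can be solved as $\nabla h=h\vartheta$, with $\vartheta$ smooth and bounded. Thus $h$ is smooth. On each ray it is either identically zero or bounded away from zero. But
$$\frac{d^2}{dr^2}\eta(ry)=h(ry)\,\frac{d+O(r)}{r^2},$$
so the second alternative would make $\eta$ unbounded as $r\to0$.

Hence $h=0$, and $\eta$ is affine on the cone. No entropy is strictly convex, so the rule is not variational by Theorem V.2. ∎

## References

[1] Q. Liu, X. He and H. Fang, "Asymptotic properties of distributed social sampling algorithm," arXiv:1901.06162, 2019.

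[2] A. D. Sarwate and T. Javidi, "Distributed learning of distributions via social sampling," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[3] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[4] H. Tanaka, "When is collective intelligence a lottery? Multi-agent scaling laws for memetic drift in LLMs," arXiv:2603.24676, 2026.

[5] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, R. Silvestri and L. Trevisan, "Simple dynamics for plurality consensus," *Distrib. Comput.*, vol. 30, 2017.

[6] M. Bürger, D. Zelazo and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

[7] M. Sharf and D. Zelazo, "Analysis and synthesis of MIMO multi-agent systems using network optimization," arXiv:1711.04287, 2017.

[8] F.-Y. Yue and D. Zelazo, "A passivity analysis for nonlinear consensus on digraphs," arXiv:2508.21428, 2025.

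[9] H. Mangesius and J.-C. Delvenne, "On Lyapunov functions and gradient flow structures in linear consensus systems," arXiv:1412.6794, 2014.

[10] H. Mangesius, J.-C. Delvenne and S. K. Mitter, "Gradient and passive circuit structure in a class of non-linear dynamics on a graph," arXiv:1508.00237, 2015.

[11] K. O. Friedrichs and P. D. Lax, "Systems of conservation equations with a convex extension," *Proc. Nat. Acad. Sci. USA*, vol. 68, 1971.

[12] E. Tadmor, "Entropy stability theory for difference approximations of nonlinear conservation laws and related time-dependent problems," *Acta Numerica*, vol. 12, 2003.

[13] M. Feinberg and R. Lavine, "Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality," *Arch. Rational Mech. Anal.*, vol. 82, 1983.

[14] E. H. Lieb and J. Yngvason, "The physics and mathematics of the second law of thermodynamics," *Phys. Rep.*, vol. 310, 1999.

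[15] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[16] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[17] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[18] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

[19] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Springer, 1999.

[20] K. N. Chueh, C. C. Conley and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.
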